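\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pend}{\hfill $\square$ \smallskip}

\title{Computing expectiles with the fewest evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-expectile is the fixed point of a one-sided and of a two-sided map, and it is usually computed by iterating the latter. We ask how accurate an arbitrary deterministic method can be after $n$ evaluations of these maps when nothing is known about the distribution. Up to a factor depending only on $\alpha$, the smallest worst-case relative error is $n^{-\omega/2}(\ee^{-\omega}L/n)^n$, where $L=|\log\frac{1-\alpha}{\alpha}|$ and $\omega=0.2784\ldots$ solves $\omega\ee^{\omega}=1/\ee$. The two-sided iteration misses this bound by an exponentially growing factor, while an explicit method attains it using only the one-sided map.
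\end{abstract}

\section{Introduction}

Expectiles go back to the asymmetric least squares regression of Newey and Powell \cite{NP}. Much of the current interest in them comes from finance, where they serve as risk measures that are both coherent and elicitable \cite{BKMR, Ziegel}.

Ha, Hamel and Kostner \cite{HHK} proved that two fixed point iterations converge to the expectile of every integrable random variable. The one-sided iteration uses a contraction. The two-sided iteration also uses the distribution function. It is Newton's method, and Daouia, Stupfler and Usseglio-Carleve \cite{DSU} showed that it converges quadratically if there is a continuous density.

Each step of either iteration costs an integration or a pass through the data. In the assumption-free setting of \cite{HHK}, it is therefore natural to ask: does the two-sided iteration make the best use of its evaluations, and how much is its additional information worth? With $L$ and $\omega$ as in the abstract, this note provides:

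-- a method which evaluates only the one-sided map and has relative error $O\big(n^{-\omega/2}(\ee^{-\omega}L/n)^n\big)$ after $n$ evaluations, whereas the worst-case error of the two-sided iteration has the order $(L/n)^n$,

-- a lower bound of the same order for all deterministic methods, including those which see every ingredient of the two-sided map,

-- the least number of evaluations needed for a small given tolerance, up to one evaluation, and a parallel error bound for zeros of general convex functions.

The closest earlier work concerns zeros of convex functions. Gross and Johnson \cite{GJ} posed the minimax search problem for them in 1959. They derived a dynamic programming recursion and solved it numerically for a few evaluations. Our description of what is known during the search is essentially theirs. The recent preprint \cite{Minimax} studies a scale of classes $\mathcal P_s$ of monotone concave functions, and its Corollary 4.5 states that, for $1\le s\le4$, Newton's method attains the minimax rate exactly when $s\le2$. If rates are compared up to a constant in the exponent, Newton's method is optimal for our problem as well. Here the minimax error itself is determined up to a bounded factor, and on this scale Newton's method is not optimal. To our knowledge, the sharp order is new, also for general convex functions.

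Some tools are borrowed. The estimate for Newton's method rests on an inequality of Radzik \cite{Radzik} and is included for comparison. Stepping beyond the Newton point is used, with a different step and aim, in \cite{DKNV}. The lower bound is a resisting oracle argument in the sense of \cite{NY}.

\section{Optimal computation of univariate $\alpha$-expectiles}

\subsection{Worst-case errors of the fixed point iterations}

Throughout, $X$ is an integrable random variable with distribution function $F_X$, and
\[
0<\alpha<\tfrac12,\qquad \kappa=\frac{1-\alpha}{\alpha},\qquad L=\log\kappa .
\]
Levels above $1/2$ are reached via $e_\alpha(X)=-e_{1-\alpha}(-X)$. The expectile $e_\alpha(X)$ is the unique zero of
\begin{equation}\label{EqG}
g_X(x)=\kappa\,\E(X-x)_- -\E(X-x)_+=x-\E X+(\kappa-1)\E(X-x)_- .
\end{equation}
The one-sided and the two-sided map of \cite{HHK} are
\[
\varphi_\alpha(x)=\E X+\frac{2\alpha-1}{1-\alpha}\E(X-x)_+,\qquad
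\psi_\alpha(x)=\frac{\alpha\E X\One_{X>x}+(1-\alpha)\E X\One_{X\le x}}{\alpha(1-F_X(x))+(1-\alpha)F_X(x)} .
\]
We often write $g$ for $g_X$ and $r$ for $e_\alpha(X)$, and $g'$ denotes the right derivative.

\begin{proposition}\label{PropG}
(a) The function $g_X$ is convex with $g_X'=1+(\kappa-1)F_X\in[1,\kappa]$, and
\[
\varphi_\alpha(x)=x-\frac{g_X(x)}{\kappa},\qquad \psi_\alpha(x)=x-\frac{g_X(x)}{g_X'(x)} .
\]

(b) Let $g$ be convex and piecewise linear with finitely many pieces. If $g(x)=\max\{x-\mu,\kappa(x-\mu)\}$ outside a bounded set, then $g=g_X$ for a finitely supported $X$ with $\E X=\mu$.
\end{proposition}

{\sc Proof.} (a) Convexity and the derivative follow from \eqref{EqG}. The two formulas follow from
\begin{equation}\label{EqG2}
g_X(x)=\kappa(x-\E X)+(\kappa-1)\E(X-x)_+=xg_X'(x)-\E X\One_{X>x}-\kappa\E X\One_{X\le x}.
\end{equation}

(b) The function $(g'-1)/(\kappa-1)$ is the distribution function of a finitely supported $X$, and $g-g_X$ is constant. This constant equals $\E X-\mu$ far to the left and $\kappa(\E X-\mu)$ far to the right. Hence it is zero and $\E X=\mu$. \pend

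A \emph{one-sided evaluation} at $x$ returns $\varphi_\alpha(x)$ or, equivalently, $g_X(x)$. A \emph{two-sided evaluation} returns the three numbers $F_X(x)$, $\E X\One_{X\le x}$ and $\E X\One_{X>x}$. By \eqref{EqG2}, this is equivalent to returning $g_X(x)$, $g_X'(x)$ and $\E X$.

An \emph{$n$-step method} receives a starting point $x_0$, evaluates at $x_0,\ldots,x_{n-1}$ and outputs $x_n$. Each $x_i$ with $i\ge1$ may be an arbitrary function of $\alpha$, $n$, $x_0$ and the earlier results. The \emph{worst-case error} of the method is the least $C\in[0,\infty]$ such that
\[
|x_n-e_\alpha(X)|\le C\,|x_0-e_\alpha(X)|\quad\text{for all $X$ and all $x_0$.}
\]
Let $\mathcal E_n^{(1)}$ and $\mathcal E_n^{(2)}$ be the infima of this error over all $n$-step methods with one-sided and two-sided evaluations, respectively. Clearly, $\mathcal E_n^{(2)}\le\mathcal E_n^{(1)}$.

\begin{proposition}\label{PropIter}
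After $n\ge1$ steps, the iteration for $\varphi_\alpha$ has worst-case error $(1-1/\kappa)^n$. The worst-case error of the iteration for $\psi_\alpha$ lies between $\kappa^{-1/2}(L/n)^n$ and $\kappa(L/n)^n$.
\end{proposition}

{\sc Proof.} The slopes of $\varphi_\alpha$ lie in $[0,1-1/\kappa]$, and the largest one applies in every step if $X$ is a constant larger than $x_0$.

For $\psi_\alpha$, put $s_i=g'(x_i)$. Convexity gives $x_1\ge x_2\ge\ldots\ge r$. If $x_i\ge r$, it also gives $g(x_i)\ge g(x_{i+1})+s_{i+1}g(x_i)/s_i$, which is Radzik's inequality. Thus
\[
0\le g(x_{i+1})\le(1-s_{i+1}/s_i)\,g(x_i)\le\log(s_i/s_{i+1})\,g(x_i).
\]
If $x_0\ge r$, the $n$ logarithms add up to at most $L$. The inequality of arithmetic and geometric means yields $x_n-r\le g(x_n)\le(L/n)^n\kappa(x_0-r)$.

If $x_0<r$, put $\sigma=-g(x_0)/(r-x_0)\ge1$. Then $g'\ge\sigma$ on $[r,\infty)$ and $x_1-r\le(\sigma-1)(r-x_0)\le(r-x_0)\sigma\log\sigma$. Therefore,
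\[
x_n-r\le\frac{g(x_n)}{\sigma}\le\kappa(r-x_0)\log\sigma\prod_{i=1}^{n-1}\log\frac{s_i}{s_{i+1}} .
\]
These $n$ logarithms again add up to at most $L$, and the same bound follows.

For the lower bound, take $\rho\in(\kappa^{-1/n},1)$. Put $s_i=\kappa\rho^i$ and $x_{i+1}=x_i-(1-\rho)^i/s_i$ for $0\le i\le n$, and define
\[
g(x)=\max\Big\{x-x_1,\ \max_{0\le i\le n}s_i(x-x_{i+1})\Big\}.
\]
Proposition \ref{PropG} (b) applies with $\mu=x_1$. The zero is $r=x_{n+1}$, and the term $x-x_1$ can be omitted on $[r,\infty)$. The lines with slopes $s_i$ and $s_{i+1}$ meet at $x_i$, so $g(x_i)=(1-\rho)^i$ and $g'(x_i)=s_i$. Hence the $x_i$ are the iterates of $\psi_\alpha$. One has $x_0-r\le g(x_0)=1$ and $x_n-r=(1-\rho)^n/s_n$. Now let $\rho\downarrow\kappa^{-1/n}$ and use $1-\ee^{-y}\ge y\ee^{-y/2}$ for $y\ge0$. \pend

\subsection{An overshooting iteration}

The step sizes of the new method are universal constants. For $k\ge1$, and with $0^0=1$, let $t_k$ be the unique solution in $(0,1)$ of
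\begin{equation}\label{EqT}
t=\frac{(k-1)^{k-1}}{k^k}(1-t)^k,\qquad\text{and put}\qquad T_n=t_1t_2\cdots t_n .
\end{equation}
Thus $t_1=1/2$, $t_2=3-2\sqrt2$ and $t_3\approx0.1059$. Recall that $\omega+\log\omega=-1$.

\begin{proposition}\label{PropT}
(a) One has $|u-t_k|(1-u)^{k-1}\le t_k$ for all $u\in[0,1]$.

(b) The numbers $u_k=t_k+(1-t_k)/k$ and $p_k=(1-u_k)^{k-1}$ satisfy
\[
0<u_k\le\min\{1,2/k\},\qquad 0<p_k\le1,\qquad t_k=\frac{u_k}{1+1/p_k} .
\]

(c) There is $C_0>0$ such that $T_n\sim C_0\,n^{-\omega/2}(\ee^{-\omega}/n)^n$ as $n\to\infty$.
\end{proposition}

{\sc Proof.} (a) This is clear for $u\le t_k$. On $[t_k,1]$, the function $(u-t_k)(1-u)^{k-1}$ is largest at $u_k$, where its value is $t_k$ by \eqref{EqT}.

(b) The identity restates $(u_k-t_k)p_k=t_k$. The inequalities follow from $0<t_k<1/k$.

(c) Put $\omega_k=kt_k\in(0,1)$. Taking logarithms in \eqref{EqT} and expanding gives
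\[
\omega_k+\log\omega_k=-1+\frac{1-\omega_k^2}{2k}+O(k^{-2}).
\]
The derivative of $y\mapsto\ee^y+y$ is at least $1$, and it equals $1+\omega$ at $\log\omega$. This yields first $\log(\omega_k/\omega)=O(1/k)$ and then
\[
\log\frac{\omega_k}{\omega}=\frac{1-\omega}{2k}+O(k^{-2}).
\]
Hence $T_n$ is asymptotic to a positive multiple of $\omega^nn^{(1-\omega)/2}/n!$. Stirling's formula and $\ee\,\omega=\ee^{-\omega}$ complete the proof. \pend

Steps will be measured in the Hilbert metric of an interval containing the expectile. For an open interval $I=(a,b)\ne\R$ and $y\in I$, set
\[
\lambda_I(y)=\log(y-a)-\log(b-y),\qquad
D_I(y)=\frac1{\lambda_I'(y)}=\Big(\frac1{y-a}+\frac1{b-y}\Big)^{-1},
\]
where a term with an infinite endpoint is omitted. The function $\lambda_I$ is an increasing bijection from $I$ onto $\R$, and $D_I(y)$ is at most the distance from $y$ to $\R\setminus I$.

\begin{proposition}\label{PropMetric}
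Let $x,y\in I$ and $\Delta=|\lambda_I(x)-\lambda_I(y)|$.

(a) One has $\ee^{-\Delta}D_I(y)\le D_I(x)\le\ee^{\Delta}D_I(y)$.

(b) If $x\ne y$ and $J$ is the component of $I\setminus\{x\}$ containing $y$, then $D_J(y)=(1-\ee^{-\Delta})D_I(y)$.
\end{proposition}

{\sc Proof.} Half-lines are limiting cases, so let $I$ be bounded. Then $D_I(y)=(y-a)(b-y)/(b-a)$. Hence $|D_I'|\le1$, which means $|(\log D_I)'|\le\lambda_I'$ and proves (a). For (b), assume $x<y$ by symmetry. Then
\[
1-\ee^{-\Delta}=1-\frac{(x-a)(b-y)}{(b-x)(y-a)}=\frac{(b-a)(y-x)}{(b-x)(y-a)}=\frac{D_J(y)}{D_I(y)} .
\]
\pend

A \emph{state} of the method consists of an open interval $I=(a,b)\ne\R$ containing $r$, the values of $g$ at its finite endpoints, and a point $q\in I$ with $r\le q$. For $y\in I$, define
\[
s^-(y)=\frac{-g(a)}{y-a},\qquad s^+(y)=\frac{g(b)}{b-y},\qquad \Lambda(y)=\log\frac{s^+(y)}{s^-(y)},
\]
with $s^-=1$ if $a=-\infty$ and $s^+=\kappa$ if $b=+\infty$. The function $\Lambda$ differs from $\lambda_I$ by a constant. Convexity and the slope bounds give $\Lambda(r)\ge0$. The two numbers attached to the state are
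\[
\ell=\Lambda(q)\ge\Lambda(r)\ge0\qquad\text{and}\qquad D=D_I(q).
\]

A \emph{step with offset $\tau\ge0$} proceeds as follows.
\begin{enumerate}
\item Find the point $x\in I$ with $\Lambda(x)=\ell-\tau$; this amounts to a linear equation. Evaluate $g(x)$. If $g(x)=0$, stop with output $x$.
\item Replace $b$ by $x$ if $g(x)>0$, and replace $a$ by $x$ if $g(x)<0$. Call the new interval $I'$.
\item Let $w$ be the affine function which agrees with $g$ at $x$ and at the replaced endpoint. If that endpoint is $+\infty$ or $-\infty$, give $w$ the slope $\kappa$ or $1$, respectively. Put $q'=\max\{y\le q\mid w(y)\le0\}$.
\end{enumerate}

\begin{proposition}\label{PropStep}
(a) One has $|x-r|\le D\,\ee^{\max\{\tau,\ell\}}\max\{\tau,\ell-\tau\}$.

(b) If $g(x)\ne0$, then $(I',q')$ is a state, and there is $\delta\in[0,\ell]$ such that its numbers satisfy
\[
\ell'\le\ell-\delta,\qquad D'\le\ee^{\delta}\,|\tau-\delta|\,D .
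\]
\end{proposition}

{\sc Proof.} (a) Since $\Lambda(r)\in[0,\ell]$, one has $|\Lambda(x)-\Lambda(r)|\le\max\{\tau,\ell-\tau\}$. Between $x$ and $r$, Proposition \ref{PropMetric} (a) gives $1/\Lambda'=D_I\le D\ee^{\max\{\tau,\ell\}}$.

(b) Convexity and the slope bounds give $w\le g$ on $I'$. Hence $w(r)\le0$ and $r\le q'\le q$. It follows that $\delta=\ell-\Lambda(q')$ lies in $[0,\ell]$. Let $\sigma$ be the slope of $w$.

First, let $g(x)>0$. Since $r<x\le q$, the point $q'$ is the zero of $w$ and lies in $[r,x)\subseteq I'$. The old and the new value of $s^+(q')$ both equal $\sigma$, and $s^-$ is unchanged. Thus $\ell'=\ell-\delta$.

Secondly, let $g(x)<0$. Then $x<r\le q'<b$, so $q'\in I'$. The new value of $s^-(q')$ is $\sigma-w(q')/(q'-x)$. The old one is $\sigma-w(q')/(q'-a)$, read as $\sigma$ if $a=-\infty$. Since $w(q')\le0$, the new value is at least the old one, and $s^+$ is unchanged. Thus $\ell'\le\ell-\delta$.

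In both cases, Proposition \ref{PropMetric} yields $D'=(1-\ee^{-|\tau-\delta|})D_I(q')\le|\tau-\delta|\,\ee^\delta D$. \pend

{\bf The overshooting iteration.} Evaluate $g(x_0)$ and stop if it is zero. Otherwise, start from the state
\begin{align*}
I&=(-\infty,x_0), & q&=x_0-g(x_0)/\kappa && \text{if } g(x_0)>0,\\
I&=(x_0,\infty), & q&=x_0-g(x_0) && \text{if } g(x_0)<0.
\end{align*}
For $k=n,n-1,\ldots,2$, perform a step with offset $t_k\ell$, where $\ell$ belongs to the current state. Finally, output the point $x_n$ with $\Lambda(x_n)=\ell/2$. This takes at most $n$ one-sided evaluations.

\begin{theorem}\label{ThmUpper}
For all $X$, $x_0$ and $n\ge1$, the overshooting iteration satisfies
\[
|x_n-e_\alpha(X)|\le\kappa^2\,T_nL^n\,|x_0-e_\alpha(X)| .
\]
\end{theorem}

{\sc Proof.} An early stop gives the exact value, so assume there is none. Since the slopes of $g$ lie in $[1,\kappa]$, the initial pair $(I,q)$ is a state with $\ell=L$ and $D\le|g(x_0)|\le\kappa|x_0-r|$.

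Consider the step with offset $t_k\ell$, and write $\delta=u\ell$ with $u\in[0,1]$. Propositions \ref{PropStep} (b) and \ref{PropT} (a) give
\[
D'\ee^{\ell'}(\ell')^{k-1}\le D\ee^{\ell}\ell^k\,|u-t_k|(1-u)^{k-1}\le t_k\,D\ee^\ell\ell^k .
\]
In the final state, Proposition \ref{PropStep} (a) with $\tau=\ell/2$ gives $|x_n-r|\le t_1D\ee^\ell\ell$. Combining these inequalities, $|x_n-r|$ is at most $T_n$ times the initial value of $D\ee^\ell\ell^n$. That value is at most $\kappa^2L^n|x_0-r|$. \pend

\begin{example}
Take the sample $\{1,2,3,6\}$ with $\alpha=1/8$ and $x_0=6$ from \cite{HHK}. Its expectile is $1.8$. For $n=3$, the overshooting iteration produces $x_1\approx2.314$, $x_2\approx1.867$ and $x_3\approx1.778$, with error about $0.022$. Three steps of $\varphi_\alpha$ leave an error of about $0.282$, and three steps of $\psi_\alpha$ leave $0.075$. On this sample, a fourth step of $\psi_\alpha$ is exact; the comparison in this note concerns the worst case.
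\end{example}

Like Fibonacci search \cite{Kiefer}, the method needs to know $n$ in advance. An exponential gain over the two-sided iteration, although a smaller one, is possible without this knowledge.

\begin{proposition}\label{PropFree}
Let $c=\omega\ee^{-1/\omega}=0.0076\ldots$, and use the offset $\tau_i=cL/i$ in the $i$-th step. Then $x_n$ has worst-case error at most $\ee^{-(c+o(1))n}(L/n)^n$.
\end{proposition}

{\sc Proof.} By Proposition \ref{PropStep}, there are $\delta_i\ge0$ with $\sum_{i<n}\delta_i\le L$ such that
\[
|x_n-r|\le\kappa^3L\,|x_0-r|\prod_{i=1}^{n-1}|\tau_i-\delta_i| .
\]
For $y,d\ge0$, one has $|y-d|\ee^{1-d}\le M(y):=\max\{\ee y,\ee^{-y}\}$, as the cases $d\le y$ and $d\ge y$ show. With $y=cn/i$ and $d=n\delta_i/L$, the product is therefore at most $\ee\,(L/n)^{n-1}\prod_{i<n}M(cn/i)$. The two branches of $M(c/s)$ meet at $s_*=\ee^{-1/\omega}$. Since $\log M(c/s)$ is piecewise monotone and integrable,
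\[
\frac1n\sum_{i<n}\log M(cn/i)\ \to\ \int_0^{s_*}\Big(1+\log\frac cs\Big)ds-\int_{s_*}^1\frac cs\,ds=s_*(1-\omega)-s_*=-c .
\]
\pend

\subsection{A lower bound for all methods}

The hard distributions have an atom at the expectile, which can be moved to the left at the price of some of its mass.

Call $(X,I)$ a \emph{configuration} if $X$ is finitely supported, $I=(a,b)$ is a bounded interval containing $q=e_\alpha(X)$, and $g_X$ is affine on $[a,q]$ and on $[q,b]$. As before, let $D=D_I(q)$ and $\ell=\Lambda(q)$. Here $\ell$ is the logarithm of the ratio of the two slopes at $q$. In particular, it does not change if $I$ is replaced by a smaller interval containing $q$.

\begin{proposition}\label{PropMove}
Let $(X,I)$ be a configuration and $0\le\delta\le\ell$. There is a configuration $(X',I)$ with
\[
\lambda_I(q')=\lambda_I(q)-\delta,\qquad \ell'=\ell-\delta,
\]
such that $X$ and $X'$ give the same two-sided evaluation at every point outside the closure $\bar I$.
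\end{proposition}

{\sc Proof.} Define $q'\le q$ by the first equation. Let $\tilde g$ agree with $g_X$ outside $I$, vanish at $q'$ and be affine on $[a,q']$ and on $[q',b]$. Its two slopes in $I$ are $s^-(q')$ and $s^+(q')$, and their ratio is $\ee^{\ell-\delta}\ge1$. Thus
\[
s^-(q)\le s^-(q')\le s^+(q')\le s^+(q),
\]
and $\tilde g$ is convex. By Proposition \ref{PropG} (b), $\tilde g=g_{X'}$ for a finitely supported $X'$ with $\E X'=\E X$. Values and derivatives outside $\bar I$ are unchanged. \pend

\begin{theorem}\label{ThmLower}
Every $n$-step method with two-sided evaluations has worst-case error at least $\kappa^{-4}\,T_nL^n$, even on finitely supported distributions.
\end{theorem}

{\sc Proof.} Fix the method, $x_0$ and $\vartheta\in(0,1)$. We construct configurations $(X_i,I_i)$ for $i=0,\ldots,n$ such that the points $x_0,\ldots,x_i$ which the method produces for $X_i$ lie outside $\bar I_i$. Progress is measured by
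\[
\Phi_i=D_i\,\ee^{-2\ell_i}\,\ell_i^{\,n-i}.
\]
Let $X_0$ be the constant $x_0+1$, and let $I_0=(x_0+\eta,x_0+1/\eta)$ with $\eta>0$ so small that $D_0\ge\vartheta$. Then $\ell_0=L$ and $\Phi_0\ge\vartheta\kappa^{-2}L^n$.

Suppose $(X_i,I_i)$ is given with $i<n$ and $0<\ell_i\le L$. Drop the index from $I,q,D,\ell$ and put $k=n-i$. Let $x=x_{i+1}$ be the next point which the method produces for $X_i$, and put $\delta=u_k\ell$. There are two options. Option 0 keeps $X_i$, with expectile $q^0=q$. Option 1 applies Proposition \ref{PropMove} with this $\delta$ and gives an expectile $q^1$. For $j=0,1$, set
\[
f_j=1-\exp\big(-|\lambda_I(x)-\lambda_I(q^j)|\big)\quad\text{if }x\in I,\qquad f_j=1\quad\text{otherwise.}
\]
The function $1-\ee^{-y}$ is increasing and subadditive on $[0,\infty)$, so $f_0+f_1\ge1-\ee^{-\delta}$. Moreover, $p_k\le1$ implies
\[
1+\ee^{-\delta}/p_k\le\tfrac12(1+1/p_k)(1+\ee^{-\delta}).
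\]
Together with Proposition \ref{PropT} (b), this yields
\begin{equation}\label{EqChoice}
\max\{f_0,\ p_k\ee^\delta f_1\}\ \ge\ \frac{f_0+f_1}{1+\ee^{-\delta}/p_k}\ \ge\ \frac{2\tanh(\delta/2)}{1+1/p_k}\ \ge\ \frac{t_k\ell}{\sqrt{1+L^2/k^2}} .
\end{equation}
The last inequality uses $\tanh y\ge y/\sqrt{1+y^2}$ for $y\ge0$, and $\delta/2\le L/k$.

Choose the option $j$ which attains the maximum in \eqref{EqChoice}, and let $X_{i+1}$ be its random variable. Then $f_j>0$, so $x\ne q^j$. Let $J$ be the component of $I\setminus\{x\}$ containing $q^j$. Take an open interval $I_{i+1}\ni q^j$ with $\bar I_{i+1}\subset J$ and $D_{i+1}\ge\vartheta D_J(q^j)$. By Proposition \ref{PropMove}, the method produces the same points $x_0,\ldots,x_{i+1}$ for $X_{i+1}$ as for $X_i$, and they all lie outside $\bar I_{i+1}$.

By Proposition \ref{PropMetric}, the two options give
\begin{align*}
j=0:&\qquad D_{i+1}\ge\vartheta f_0D, && \ell_{i+1}=\ell,\\
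j=1:&\qquad D_{i+1}\ge\vartheta f_1\ee^{-\delta}D, && \ell_{i+1}=\ell-\delta=(1-u_k)\ell .
\end{align*}
If $k\ge2$, then $u_k<1$ and $\ell_{i+1}>0$, so the construction can continue. In both cases, \eqref{EqChoice} gives
\[
\Phi_{i+1}\ge\vartheta\,D\ee^{-2\ell}\ell^{k-1}\max\{f_0,\ p_k\ee^\delta f_1\}\ge\frac{\vartheta\,t_k}{\sqrt{1+L^2/k^2}}\,\Phi_i .
\]

Since $\prod_{k\ge1}(1+L^2/k^2)=\sinh(\pi L)/(\pi L)\le\kappa^\pi$ and $x_n\notin I_n$, it follows that
\[
|x_n-e_\alpha(X_n)|\ge D_n\ge\Phi_n\ge\vartheta^{n+1}\kappa^{-2-\pi/2}\,T_nL^n .
\]
The expectile has stayed in $I_0$ and has only moved to the left, so $0<e_\alpha(X_n)-x_0\le1$. Letting $\vartheta\uparrow1$ proves the claim. \pend

The construction never changes the distribution near an earlier evaluation point. Hence the bound is unaffected by the convention $X\le x$ versus $X<x$, or by further local information such as $\mathbb P(X=x)$.

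\begin{remark}\label{RemRandom}
Randomization can at most change the constant in the base: the worst-case expected error of a randomized method is at least $\kappa^{-5/4}(L/(4n))^n$.

To see this, use $\delta=L/n$ in every round and choose the option by a fair coin. Cut $I$ at the $\lambda_I$-midpoint of $q^0$ and $q^1$ instead of at $x$, so that $X_n$ does not depend on the method. Fix the method's own randomness. As long as $x_j\notin\bar I_j$ for all $j\le i$, the point $x_{i+1}$ is determined by the first $i$ coins, and it misses at least one of the two disjoint candidates for $\bar I_{i+1}$. Thus $x_n\notin I_n$ with probability at least $2^{-n}$. Finally, each round multiplies $D$ by at least $\vartheta\ee^{-\delta}(1-\ee^{-\delta/2})\ge\vartheta\ee^{-5\delta/4}\delta/2$.
\end{remark}

\subsection{The minimax error and the number of evaluations}

The two bounds combine to answer the question from the introduction.

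\begin{theorem}\label{ThmMain}
For all $0<\alpha<1/2$ and $n\ge1$,
\[
\kappa^{-4}\,T_nL^n\le\mathcal E_n^{(2)}\le\mathcal E_n^{(1)}\le\kappa^2\,T_nL^n .
\]
Consequently, with constants depending only on $\alpha$,
\[
\mathcal E_n^{(1)}\asymp\mathcal E_n^{(2)}\asymp n^{-\omega/2}\Big(\frac{\ee^{-\omega}L}{n}\Big)^n,\qquad \ee^{-\omega}=0.7569\ldots,
\]
and the worst-case error of the iteration for $\psi_\alpha$ is larger by a factor of the order $n^{\omega/2}\ee^{\omega n}$.
\end{theorem}

{\sc Proof.} Combine Theorems \ref{ThmUpper} and \ref{ThmLower} with Propositions \ref{PropT} (c) and \ref{PropIter}. \pend

Note that both ratios $\mathcal E_n^{(1)}/(T_nL^n)$ and $\mathcal E_n^{(2)}/(T_nL^n)$ tend to $1$ as $\alpha\to1/2$, uniformly in $n$.

\begin{corollary}\label{CorCount}
Fix $\alpha$, and let $m=m(\varepsilon)$ be the least $n\ge1$ with $T_nL^n\le\varepsilon$.

(a) For all small $\varepsilon>0$, the least number of evaluations which guarantees worst-case error at most $\varepsilon$ differs from $m$ by at most one. This holds for both kinds of evaluation.

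(b) As $\varepsilon\downarrow0$, one has $m\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the iteration for $\psi_\alpha$ needs $m+(\omega+o(1))\,m/\log m$ evaluations.
\end{corollary}

{\sc Proof.} (a) The numbers $B_n=T_nL^n$ satisfy $B_{n+1}/B_n\to0$, and $m\to\infty$ as $\varepsilon\downarrow0$. For small $\varepsilon$, one therefore has $\kappa^2B_{m+1}\le B_m\le\varepsilon$ and $\kappa^{-4}B_{m-2}\ge B_{m-1}>\varepsilon$. So $m+1$ one-sided evaluations suffice, and $m-2$ two-sided ones do not.

(b) Let $N$ be the number needed by the iteration for $\psi_\alpha$. Propositions \ref{PropT} (c) and \ref{PropIter} give
\[
\log\frac1\varepsilon=m\log\frac mL+\omega m+O(\log m)=N\log\frac NL+O(\log N).
\]
This implies the asymptotics of $m$ as well as $N\sim m$. The mean value theorem then yields $(N-m)\log m\sim\omega m$. \pend

The same arguments apply to the search problem of \cite{GJ}.

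\begin{corollary}\label{CorConvex}
Let $a<q<b$ and $A,B>0$ with $\ell=\log\frac{B(q-a)}{A(b-q)}>0$. Consider the continuous convex functions on $[a,b]$ with $g(a)=-A$ and $g(b)=B$ whose zero is at most $q$. The minimax absolute error for the zero after $n-1$ evaluations in $(a,b)$ lies between $\ee^{-4\ell}$ and $\ee^{\ell}$ times
\[
\frac{(q-a)(b-q)}{b-a}\;T_n\ell^{\,n},
\]
whether or not the evaluations also return the one-sided derivatives.
\end{corollary}

{\sc Proof.} For a bounded interval, the proof of Proposition \ref{PropStep} uses only convexity and the fact that $g$ is negative to the left of its zero and positive to the right. Starting the proof of Theorem \ref{ThmUpper} from the state $((a,b),q)$ gives the upper bound.

For the lower bound, start the proof of Theorem \ref{ThmLower} from the member of the class which vanishes at $q$ and is affine on $[a,q]$ and $[q,b]$, with $\ell$ in place of $L$. The modification in Proposition \ref{PropMove} preserves convexity and the endpoint values and moves the zero to the left. Hence it stays in the class. \pend

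\section{Conclusion}

Without assumptions on the distribution, the best possible error after $n$ evaluations has the order $n^{-\omega/2}(\ee^{-\omega}L/n)^n$. It is reached with the one-sided map alone, so the additional information in the two-sided map improves the worst-case error by at most a bounded factor. The two-sided iteration uses the optimal number of evaluations to first order, but its excess is unbounded and is given by Corollary \ref{CorCount}. These statements concern methods which access the distribution through evaluations; they do not cover sorting or subsampling a data set.

The constants in Theorem \ref{ThmMain} are powers of $\kappa$, so extreme levels with $L$ comparable to $n$ need a separate analysis. The best constants in the base for methods which do not know $n$ and for randomized methods also remain open; Proposition \ref{PropFree} and Remark \ref{RemRandom} give bounds for them.

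\end{document}
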